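# Policy Optimization for Unknown Systems from Exactly Measured Trajectories: the Plant Dimension Sets the Rollout Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray-box methods tune a model predictive controller (MPC) on an unknown plant by correcting a model-based gradient with finite differences of the closed-loop cost. The number of experiments they need grows with the number of tuned parameters. We determine how far this can be improved when the plant is deterministic, has a known Lipschitz bound, and is measured exactly. Suppose the plant has $n_x$ states and $n_u$ inputs, the closed-loop cost is $L$-Lipschitz with initial gap $\Delta$, and the model-based gradient has error at most $\zeta\le L$. For small $\epsilon$, we find a Goldstein $(\delta,\epsilon)$-critical point with $O\big((L^2+(n_x+n_u)\zeta^2)\Delta/(\delta\epsilon^3)\big)$ rollouts, for any number of parameters and any horizon. For $n_x\ge4$, $\zeta>0$ and small $\epsilon$, we prove a matching lower bound for all randomized algorithms that experiment by choosing the policy parameter. The hard instances are semialgebraic plants under an MPC policy with polynomially many parameters.

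## 1 Introduction

Tuning a controller on an unknown plant requires closed-loop experiments, or *rollouts*. Zuliani, Balta and Lygeros (2025) propose a tuning method for MPC policies that mixes two directions. One comes from differentiating an inexact model along the measured trajectory. The other is a randomized finite difference of the closed-loop cost. Their analysis is asymptotic, and the weight on the model must vanish.

In this scheme only the model-based direction looks at the trajectory. The correction reduces each rollout to one number, and every method of this kind needs $\Omega(n_\theta)$ rollouts in the worst case, where $n_\theta$ is the number of parameters (Remark 1). However, the only unknown object is the plant, a function of $d=n_x+n_u$ variables. In their quadcopter example, $d=16$ while $n_\theta=94$.

We show that, with exact measurements, the optimal worst-case number of rollouts for reaching a Goldstein $(\delta,\epsilon)$-critical point is, up to universal constants,

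$$
\frac{(L^2+d\,\zeta^2)\,\Delta}{\delta\,\epsilon^3}. \tag{1}
$$

The upper bound (Theorem 1) holds for Lipschitz data with known bounds and $\epsilon\le\min\{L,\Delta/\delta\}$. It needs no smoothness, definability or controllability. The lower bound (Theorem 2) holds for $n_x\ge4$, $0<\zeta\le L$ and $\epsilon\lesssim\min\{\Delta/\delta,\zeta^2\delta/\Delta\}$, with $n_\theta$ and the horizon polynomially large.

In this regime, measuring the trajectory replaces $n_\theta$ by $n_x+n_u$, and by nothing of smaller order. A model is as good as an exact gradient, up to constants, precisely when $\zeta\lesssim L/\sqrt d$.

The main difficulty is the lower bound. A plant with few states must compute the cost through many intermediate values, and the algorithm sees all of them without noise. We construct plants whose intermediate values remain almost useless until about $d$ rollouts have been compared.

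**Related work:** The gray-box combination is due to He et al. (2024), and differentiating an inexact model along real trajectories goes back to Abbeel et al. (2006). With a gradient oracle, Goldstein critical points can be found in $O(L^2\Delta\delta^{-1}\epsilon^{-3})$ queries (Zhang et al., 2020; Cutkosky et al., 2023). Kornowski (2026) proves a matching lower bound, so we do not claim this rate as new. With function values, Kornowski and Shamir (2024) obtain $O(n_\theta L^2\Delta\delta^{-1}\epsilon^{-3})$. Zhang et al. (2026) and Xia and Yuan (2026) give joint lower bounds of that order for stochastic scalar oracles. Black-box lower bounds need not survive when trajectories are observed, as Paczolay et al. (2026) point out for policy gradient methods.

Vemula et al. (2019) compare exploration in parameter space and in action space. Levine and Abbeel (2014) fit time-varying linear models to rollouts, and Pfrommer et al. (2023) prove polynomial bounds for this approach on smooth plants with noisy measurements. We use the same idea for nonsmooth plants, perturbing only the policy parameter. We are not aware of an earlier bound, upper or lower, of the form (1) for observed trajectories. Other borrowed techniques are credited where they are used.

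**Notation:** We write $n=n_\theta$ and $d=n_x+n_u$. The Euclidean unit ball and sphere are $\mathbb B$ and $\mathbb S$, and $U(\cdot)$ is the uniform law. For a closed convex set $\mathcal W$, $\Pi_{\mathcal W}$ is the projector and $\mathcal N_{\mathcal W}$ the normal cone. The coordinate vectors are $e_i$, the Frobenius norm is $\|\cdot\|_F$, and $t^+=\max\{t,0\}$. Auxiliary symbols are local to each section.

**Outline:** Sections 2 and 3 set up the problem. Sections 4 and 5 prove the upper bound, and Section 6 proves the lower bound.

## 2 Preliminaries

Let $F$ be locally Lipschitz. Its Clarke subdifferential $\partial_cF(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. This set does not change if those points are required to avoid a given null set (Clarke, 1990, Theorem 2.5.1). The Goldstein subdifferential is the compact convex set

$$
\partial_\delta F(\theta)=\operatorname{co}\bigcup_{y\in\delta\mathbb B}\partial_cF(\theta+y).
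$$

**Definition 1.** A point $\theta\in\Theta$ is *$(\delta,\epsilon)$-critical* for $F$ on $\Theta$ if $\operatorname{dist}\big(0,\partial_\delta F(\theta)+\mathcal N_\Theta(\theta)\big)\le\epsilon$.

For $\epsilon=0$, this is the inclusion targeted in the convergence proof of Zuliani et al. (2025).

## 3 Problem Formulation

The closed loop starts from a known $x_0$ and evolves as

$$
x_{t+1}=f(x_t,u_t),\qquad u_t=\pi(x_t,\theta),\qquad t=0,\dots,T-1 .
$$

The plant $f:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ is unknown. The policy $\pi$, for example the solution map of an MPC problem, is known. So is the cost $C(x,u)$, which includes any penalty on constraint violation. We seek a critical point of

$$
\mathcal C(\theta)=C(x(\theta),u(\theta))
$$

on a compact convex set $\Theta\subset\mathbb R^n$, starting from $\theta_0\in\Theta$.

A *rollout* at $\theta\in\Theta^+:=\Theta+2\delta\mathbb B$ returns $x(\theta)$ and $u(\theta)$ exactly. An algorithm chooses rollouts adaptively, possibly at random, and outputs a point of $\Theta$. We count only rollouts. Computations with known maps are free and exact.

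A known, locally Lipschitz model $g$ defines the model-based direction $J(\theta)$ of Zuliani et al. (2025). Starting from $X_0=0$,

$$
U_t=J_{\pi,x}X_t+J_{\pi,\theta},\qquad X_{t+1}=J_{g,x}X_t+J_{g,u}U_t,\qquad J(\theta)^\top=J_{C,x}X+J_{C,u}U. \tag{2}
$$

Here $J_\pi,J_g,J_C$ are fixed Borel selections of the Clarke Jacobians, evaluated along the measured trajectory. Computing $J(\theta)$ costs one rollout.

**Assumption 1.** The maps $f$, $C$ and $\pi:\mathbb R^{n_x}\times\Theta^+\to\mathbb R^{n_u}$ are $\Lambda$-Lipschitz for a known $\Lambda$.

**Assumption 2.** For known constants $L,\Delta>0$ and $\zeta\in[0,L]$, the function $\mathcal C$ is $L$-Lipschitz on $\Theta^+$, $\mathcal C(\theta_0)-\min_\Theta\mathcal C\le\Delta$, and $\|J-\nabla\mathcal C\|\le\zeta$ almost everywhere on $\Theta^+$.

The upper bound does not use the particular form (2). If no model is available, one may take $J=0$ and $\zeta=L$.

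## 4 Trajectory-based Gradient Estimation

Perturbing $\theta$ moves each pair $z_t=(x_t,u_t)$ within a space of dimension $d$. Hence $d$ perturbations should identify the relevant part of the linearized plant at all times simultaneously. However, $f$ may be nondifferentiable along every trajectory, and no single finite-difference step works for all Lipschitz maps. We therefore choose the step at random. This follows the principle that Lipschitz maps are nearly affine at most scales (Dorronsoro, 1985).

Fix $\theta\in\Theta$, $\rho\in(0,\delta/4]$ and an integer $P\ge2$. Let $\rho_l=\rho P^{-2l}$, and draw independently

$$
\xi_l\sim U(\rho_l\mathbb B)\ \ (1\le l\le P+1),\qquad \ell\sim U(\{1,\dots,P\}),\qquad v_1,\dots,v_d\sim U(\mathbb S).
$$

Set $\vartheta_l=\theta+\xi_1+\dots+\xi_l$, $\vartheta=\vartheta_{P+1}$, $h=\rho_{\ell+1}/P$ and $V=[v_1\ \cdots\ v_d]$. Let $\mathcal F$ be the $\sigma$-algebra generated by $\ell,\xi_1,\dots,\xi_\ell$. The estimator has three steps.

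1. Perform $d+1$ rollouts, at $\vartheta$ and at $\vartheta+hv_1,\dots,\vartheta+hv_d$.

2. For each $t$, let $\hat A_t$ be the minimum-norm solution of
$$
\min_{\|A\|_F\le\Lambda\sqrt d}\ \sum_{j=1}^d\Big\|A\,\frac{z_t(\vartheta+hv_j)-z_t(\vartheta)}h-\frac{x_{t+1}(\vartheta+hv_j)-x_{t+1}(\vartheta)}h\Big\|^2. \tag{3}
$$

3. For each $i\le n$, simulate from $\hat x_0=x_0$ the system
$$
\hat u_t=\pi(\hat x_t,\vartheta+he_i),\qquad \hat x_{t+1}=x_{t+1}(\vartheta)+\hat A_t(\hat z_t-z_t(\vartheta)),
$$
and record $(C(\hat x,\hat u)-\mathcal C(\vartheta))/h$. Let $\hat J$ be the projection onto $L\mathbb B$ of the vector of these $n$ numbers.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and set $J^\star=\mathbb E[\nabla\mathcal C(\vartheta)\mid\mathcal F]$. For every $\eta>0$ there is a $P$, depending only on $\eta,n,d,T,\Lambda,L$, such that $\mathbb E\|\hat J-J^\star\|^2\le\eta^2$.*

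We first show that the trajectory is nearly affine at scale $h$. The map $Z=(x,u,\mathcal C)$ is Lipschitz on $\Theta^+$, with a constant $\Lambda'$ depending only on $\Lambda$ and $T$. Define

$$
G=\mathbb E[\mathrm DZ(\vartheta)\mid\mathcal F],\qquad Q(v)=\frac{Z(\vartheta+hv)-Z(\vartheta)}h .
$$

**Lemma 1.** *If $v$ is a unit vector determined by $\mathcal F$ and $V$, then*
$$
\mathbb E\|Q(v)-Gv\|\le\Lambda'\big(\sqrt{n/P}+(2n+8)/P\big).
$$

*Proof.* Let $Z_l(y)=\mathbb E\,Z(y+\xi_{l+1}+\dots+\xi_{P+1})$ and $G_l=\mathrm DZ_l(\vartheta_l)$. Then $G_l=\mathbb E[\mathrm DZ(\vartheta)\mid\xi_1,\dots,\xi_l]$ is a martingale with $\|G_l\|_F\le\sqrt n\Lambda'$, and $G=G_\ell$. Its increments are orthogonal and $\ell$ is uniform, so
$$
\mathbb E\|G_{\ell+1}-G_\ell\|_F^2\le n\Lambda'^2/P .
$$

The radii with index at least $\ell+2$ sum to at most $2h/P$. Hence, almost surely, $Q(v)$ is within $8\Lambda'/P$ of

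$$
\frac{Z_{\ell+1}(\vartheta_{\ell+1}+hv)-Z_{\ell+1}(\vartheta_{\ell+1})}h=\int_0^1\mathrm DZ_{\ell+1}(\vartheta_\ell+\xi_{\ell+1}+shv)\,v\,\mathrm ds .
$$

Given $\mathcal F$ and $V$, the laws of $\xi_{\ell+1}+shv$ and $\xi_{\ell+1}$ differ in total variation by at most $1-(1-1/P)^n\le n/P$. Therefore the expected distance between the integrand and $G_\ell v$ is at most $\mathbb E\|G_{\ell+1}-G_\ell\|+2\Lambda'n/P$. ∎

**Proof of Proposition 1.** We write $o(1)$ for quantities that tend to zero in probability as $P\to\infty$, uniformly over $\theta$, $\rho$ and all instances with the given $n,d,T,\Lambda,L$.

Fix $t$. Let $Q^-,G^-$ be the blocks of $Q,G$ belonging to $z_t$, and let $Q^+,G^+$ be those belonging to $x_{t+1}$. Since $x_{t+1}=f(z_t)$, we have $\|Q^+(v)\|\le\Lambda\|Q^-(v)\|$ for every $v$. Let $r_1,\dots,r_n$ be an $\mathcal F$-measurable orthonormal basis of right singular vectors of $G^-$. Lemma 1 gives

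$$
\|G^+r_i\|\le\Lambda\|G^-r_i\|+o(1).
$$

The vectors $G^-r_i$ are orthogonal, and at most $d$ of them are nonzero. Let $A_t$ map $G^-r_i$ to the projection of $G^+r_i$ onto $\Lambda\|G^-r_i\|\mathbb B$, and let it vanish on the orthogonal complement of these vectors. Then $\|A_t\|_F\le\Lambda\sqrt d$ and $A_tG^--G^+=o(1)$.

By Lemma 1, the objective in (3) is $o(1)$ at $A_t$, and hence also at $\hat A_t$. Thus $E=(\hat A_t-A_t)G^-$ satisfies $EV=o(1)$. The rows of $E$ lie in an $\mathcal F$-measurable subspace of dimension $\min\{n,d\}$. If the columns of $Y$ form an orthonormal basis of this subspace, then

$$
\|EV\|\ge\|E\|\,s_{\min}(Y^\top V).
$$

This smallest singular value is almost surely positive, and by rotation invariance its law depends only on $n$ and $d$. Hence $E=o(1)$. A further application of Lemma 1 gives $\hat A_tQ^-(e_i)-Q^+(e_i)=o(1)$.

In the $i$-th simulation,

$$
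\hat x_{t+1}-x_{t+1}(\vartheta+he_i)=\hat A_t\big(\hat z_t-z_t(\vartheta+he_i)\big)+h\big(\hat A_tQ^-(e_i)-Q^+(e_i)\big).
$$

Since $\hat A_t$ is bounded and $\pi$ is Lipschitz, induction on $t$ shows that the simulated trajectory is within $h\cdot o(1)$ of the true one. By Lemma 1, the $i$-th recorded number is therefore $J^\star_i+o(1)$. Since $J^\star\in L\mathbb B$, we obtain $\|\hat J-J^\star\|=o(1)$. This error is at most $2L$, so it tends to zero in mean square, uniformly. ∎

## 5 Proposed Algorithm

We use the model at every iteration and correct it with probability $1/d$, as in a control variate. Let $B$ be an independent Bernoulli variable with mean $1/d$, and define

$$
D(\theta)=J(\vartheta)+d\,B\,(\hat J-\bar J). \tag{4}
$$

Here $\bar J$ is the average of $J$ at $d$ points, each obtained from $\vartheta$ by independently redrawing $\xi_{\ell+1},\dots,\xi_{P+1}$. We compute $\hat J$ and $\bar J$ only if $B=1$, so (4) costs three rollouts in expectation.

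The outer method is a constrained variant of the online-to-nonconvex conversion of Cutkosky et al. (2023). Its parameters are

$$
r=\frac\delta4,\qquad \rho=\min\Big\{r,\frac\Delta L\Big\},\qquad \eta=\min\Big\{\frac\epsilon{54},\frac L{\sqrt d}\Big\},\qquad \Sigma^2=38(L^2+d\zeta^2),
$$
$$
K=\Big\lceil\Big(\frac{54\Sigma}\epsilon\Big)^2\Big\rceil,\qquad M=\Big\lceil\frac{432\Delta}{\delta\epsilon}\Big\rceil,\qquad \alpha=\frac r{\Sigma\sqrt K},
$$

and $P$ is given by Proposition 1.

In round $j=0,\dots,M-1$, let $\mathcal W_j=(\Theta-\theta_j)\cap r\mathbb B$ and $w_1=0$. For $s=1,\dots,K$, using fresh randomness, compute

$$
\tau_s\sim U([0,1]),\qquad D_s=D(\theta_j+\tau_sw_s),\qquad w_{s+1}=\Pi_{\mathcal W_j}[w_s-\alpha D_s].
$$

Set $\bar D_j=\frac1K\sum_sD_s$ and $\Gamma_j=\max_{w\in\mathcal W_j}\langle-\bar D_j,w\rangle\ge0$. Then move to $\theta_{j+1}=\theta_j+w_s$ for a uniformly drawn $s\le K$.

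At the end, draw a round $j$ uniformly and output $\hat\theta=\theta_j+\hat w$, where

$$
\hat w\in\operatorname*{arg\,min}_{w\in\mathcal W_j}\ \langle\bar D_j,w\rangle+\frac{2\Gamma_j}r\|w\|, \tag{5}
$$

with $\hat w=0$ if $\Gamma_j=0$. The algorithm aborts and returns $\theta_0$ if it would exceed $18MK$ rollouts.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $0<\epsilon\le\min\{L,\Delta/\delta\}$. With probability at least $2/3$, the algorithm returns a $(\delta,\epsilon)$-critical point of $\mathcal C$ on $\Theta$. It uses at most $c_1(L^2+d\zeta^2)\Delta/(\delta\epsilon^3)$ rollouts, where $c_1$ is a universal constant.*

For the proof, let $\bar{\mathcal C}(\theta)=\mathbb E\,\mathcal C(\theta+\xi_1+\dots+\xi_{P+1})$. On $\Theta$, this function is continuously differentiable and satisfies $|\bar{\mathcal C}-\mathcal C|\le L\rho\le\Delta$ and $\nabla\bar{\mathcal C}(\theta)\in\partial_\rho\mathcal C(\theta)$. We first bound the bias and second moment of (4).

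**Lemma 2.** *For every $\theta\in\Theta$, $\|\mathbb ED(\theta)-\nabla\bar{\mathcal C}(\theta)\|\le\eta$ and $\mathbb E\|D(\theta)\|^2\le\Sigma^2$.*

*Proof.* Since $\mathbb E\bar J=\mathbb EJ(\vartheta)$, we have $\mathbb ED=\mathbb E\hat J$. Since $\mathbb EJ^\star=\nabla\bar{\mathcal C}(\theta)$, the first claim follows from Proposition 1.

Given $\mathcal F$, the points defining $\bar J$ are independent and have densities. By Assumption 2, $\|J\|\le2L$ almost everywhere. So $\bar J$ has conditional variance at most $4L^2/d$, and its conditional mean is within $\zeta$ of $J^\star$. Therefore

$$
\mathbb E\|D\|^2\le8L^2+2d\,\mathbb E\|\hat J-\bar J\|^2\le8L^2+6d\,(\eta^2+\zeta^2+4L^2/d)\le\Sigma^2.\qquad∎
$$

**Proof of Theorem 1.** We first ignore the abort rule. Nonexpansiveness of the projection gives, for every $w\in\mathcal W_j$,

$$
\sum_s\langle D_s,w_s-w\rangle\le\frac{r^2}{2\alpha}+\frac\alpha2\sum_s\|D_s\|^2 .
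$$

By Lemma 2 and integration over $\tau_s$,
$$
\mathbb E\langle D_s,w_s\rangle\ge\mathbb E[\bar{\mathcal C}(\theta_j+w_s)-\bar{\mathcal C}(\theta_j)]-r\eta .
$$
Maximizing the first inequality over $w$ and taking expectations yields

$$
\mathbb E\Gamma_j\le\mathbb E[\bar{\mathcal C}(\theta_j)-\bar{\mathcal C}(\theta_{j+1})]+r\eta+r\Sigma/\sqrt K .
$$

The differences telescope to at most $3\Delta$. For the randomly selected round we therefore have

$$
\mathbb E\Gamma_j/r\le3\Delta/(rM)+\eta+\Sigma/\sqrt K .
$$

Comparing $\hat w$ with $0$ in (5) gives $\|\hat w\|\le r/2$. The ball constraint is thus inactive, and optimality in (5) gives $\operatorname{dist}(0,\bar D_j+\mathcal N_\Theta(\hat\theta))\le2\Gamma_j/r$.

Let $p=\frac1K\sum_s\nabla\bar{\mathcal C}(\theta_j+\tau_sw_s)$. Since $r/2+r+\rho\le\delta$, we have $p\in\partial_\delta\mathcal C(\hat\theta)$. By Lemma 2 and orthogonality of martingale differences, $\mathbb E\|\bar D_j-p\|\le\eta+\Sigma/\sqrt K$. Altogether,

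$$
\mathbb E\operatorname{dist}\big(0,\partial_\delta\mathcal C(\hat\theta)+\mathcal N_\Theta(\hat\theta)\big)\le\frac{24\Delta}{\delta M}+3\eta+\frac{3\Sigma}{\sqrt K}\le\frac\epsilon6 .
$$

By Markov's inequality, the output fails to be critical with probability at most $1/6$. The expected number of rollouts is $3MK$, so an abort also has probability at most $1/6$. The condition on $\epsilon$ absorbs the ceilings in $M$ and $K$. ∎

## 6 A Matching Lower Bound

We now show that no algorithm can make substantially better use of the trajectories or the model.

**Theorem 2.** *There is a universal $c_2>0$ with the following property. Let $n_x\ge4$, $n_u\ge1$, $0<\zeta\le L$, $\Delta,\delta>0$ and*

$$
0<\epsilon\le c_2\min\{\Delta/\delta,\ \zeta^2\delta/\Delta\}.
$$

*Then there exist known data $(x_0,T,\pi,C,g,\Theta,\theta_0,\Lambda)$ and a family of plants with $n_x$ states and $n_u$ inputs such that:*

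1. *All maps are semialgebraic, and every plant satisfies Assumptions 1 and 2.*
2. *The set $\Theta$ is a ball, $\pi$ is a one-step MPC law given by a strongly convex quadratic program, and $n_\theta$ and $T$ are polynomial in $d$ and $L/\epsilon$.*
3. *For every randomized algorithm using at most $c_2(L^2+d\zeta^2)\Delta/(\delta\epsilon^3)$ rollouts, there is a plant in the family on which its output is $(\delta,\epsilon)$-critical with probability at most $1/5$.*

The proof has three ingredients. The first is an objective whose hidden directions must be found one at a time. The second is a way to compute an inner product in full view without revealing the hidden vector. The third is a plant that combines the two.

### 6.1 A hard objective

Property (b) below is a robust zero-chain property in the spirit of Carmon et al. (2020). The construction is in Appendix A.

**Lemma 3.** *Let $2\le M\le K$ be integers, $k=MK$ and $\gamma=1/(144K^2)$. There is a semialgebraic, $3$-Lipschitz function $H:\mathbb R^k\to\mathbb R$ with the following properties.*

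*(a) $H(0)=0$ and $H\le2M$.*

*(b) If $|y_l|\le\gamma$ for all $l\ge i$, then $H(y)=H(y_1,\dots,y_i,0,\dots,0)$.*

*(c) $\langle\nabla H(y),y\rangle\le3M$ almost everywhere.*

*(d) If $|y_l|\le\gamma$ for all $l>k-K$, there is a unit vector $v$ such that $\langle\nabla H(y'),v\rangle\ge1/(32\sqrt K)$ for almost every $y'$ with $\|y'-y\|\le\sqrt K/24$.*

### 6.2 Masked inner products

A plant that accumulates $\langle a,\theta\rangle$ term by term reveals $a$ in one rollout. We hide the partial sums with random masks, an idea taken from secret sharing and private circuits (Shamir, 1979; Ishai et al., 2003). Since the plant is deterministic, it cannot refresh its masks between rollouts. We make them depend on an $m$-dimensional sketch of $\theta$ instead.

Let $1\le m<n$ and $S=nm^2+1$. For $\nu=1,\dots,S$, let $W_\nu\in\mathbb R^{m\times n}$ have entries $(W_\nu)_{jp}=\nu^{jp}$. These are the rank-preserving matrices of Gabizon and Raz (2008), whose argument we recall.

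**Lemma 4.** *There is $c_W>0$ such that every subspace $\mathcal V\subset\mathbb R^n$ of dimension at most $m$ admits an index $\nu$ with $\|W_\nu\theta\|\ge c_W\|\theta\|$ for all $\theta\in\mathcal V$.*

*Proof.* We may assume $\dim\mathcal V=m$. Choose a basis matrix $Y$ whose columns have their last nonzero entries in positions $p_1<\dots<p_m$. Entry $(j,l)$ of $W_\nu Y$ is a polynomial in $\nu$ of degree $jp_l$. By the rearrangement inequality, the identity permutation gives the unique term of highest degree in $\det(W_\nu Y)$. This determinant is thus a nonzero polynomial of degree less than $S$, so some $W_\nu$ is injective on $\mathcal V$. Compactness of the Grassmannian gives a uniform $c_W$. ∎

A *secret* consists of independent vectors

$$
a\sim N(0,I_n/n),\qquad c_\nu\sim N(0,\sigma^2I_n)\ \ (\nu<S),\qquad r_{\nu,p}\sim N(0,\sigma^2I_m)\ \ (\nu\le S,\ 1\le p<n).
$$

Set $c_S=a-\sum_{\nu<S}c_\nu$ and $r_{\nu,0}=r_{\nu,n}=0$. A *masked evaluation* at $\theta$ returns all the numbers

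$$
O_{\nu,p}(\theta)=\sum_{i\le p}c_{\nu,i}\theta_i+\langle r_{\nu,p},W_\nu\theta\rangle,\qquad \nu\le S,\ p\le n. \tag{6}
$$

They satisfy $\sum_\nu O_{\nu,n}(\theta)=\langle a,\theta\rangle$.

**Lemma 5.** *Let $\sigma$ be sufficiently large in terms of $n$ and $m$. If $\theta\in R\mathbb B$ is computed from at most $m$ adaptively chosen masked evaluations, then $\mathbb E\langle a,\theta\rangle^2\le2(m+1)R^2/n$.*

*Proof.* Condition on any independent randomness. Since (6) is linear in $\theta$, we may assume that the queries are orthonormal vectors $v_1,\dots,v_m$. We may also assume that $\theta$ lies in the span of these and one further orthonormal vector $v_{m+1}$, where each $v_l$ is determined by the preceding answers. It suffices to prove $\mathbb E\langle a,v_l\rangle^2\le2/n$ for each $l$.

The vector $\Xi=(\sqrt n\,a,\ (c_\nu/\sigma)_{\nu<S},\ (r_{\nu,p}/\sigma)_{\nu\le S,\,1\le p<n})$ is standard Gaussian. The first $l-1$ answers consist of at most $mSn$ adaptively chosen linear measurements of $\Xi$. Let $\Pi$ project onto the span of the measurement vectors.

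After successive orthonormalization, each new measurement is standard normal given the past. Hence $\mathbb E\|\Pi\Xi\|^2\le mSn$, and given the answers, $\Xi-\Pi\Xi$ is standard Gaussian on $\ker\Pi$. With $\mathbf v=(v_l,0,0)$, it follows that

$$
n\,\mathbb E\langle a,v_l\rangle^2=\mathbb E\langle\Xi,\mathbf v\rangle^2\le1+\mathbb E\big[\|\Pi\Xi\|^2\,\|\Pi\mathbf v\|^2\big]. \tag{7}
$$

We now show that $\mathbf v$ is close to $\ker\Pi$. Apply Lemma 4 to $\mathcal V=\operatorname{span}(v_1,\dots,v_{l-1})$, obtaining $\nu$. For each $p<n$ there is a vector $r'_p$ with $\|r'_p\|\le1/c_W$ and

$$
\langle r'_p,W_\nu\theta'\rangle=-\sum_{i\le p}v_{l,i}\theta'_i\qquad\text{for all }\theta'\in\mathcal V .
$$

For $p=n$ this identity holds with $r'_n=0$, because $v_l\perp\mathcal V$.

Add $v_l$ to both $a$ and $c_\nu$, and add $r'_p$ to each $r_{\nu,p}$. This preserves $a=\sum_{\nu'}c_{\nu'}$ and changes none of the previous measurements. The corresponding change of $\Xi$, divided by $\sqrt n$, therefore lies in $\ker\Pi$, and its first block is $v_l$. Consequently

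$$
\|\Pi\mathbf v\|^2\le\frac{1+n/c_W^2}{n\sigma^2}.
$$

For large $\sigma$, the right side of (7) is at most $2$. ∎

### 6.3 From hard objectives to hard plants

The next result applies to any semialgebraic Lipschitz function with property (b). With $m=d-4$, each step along the chain costs $d-3$ rollouts.

**Proposition 2.** *Let $H:\mathbb R^k\to\mathbb R$ be Lipschitz and semialgebraic, and let it satisfy Lemma 3(b) for some $\gamma>0$. Let $n_x\ge4$, $n_u\ge1$, $m\in\{0,d-4\}$, $R\ge\gamma$ and*

$$
n\ge640(m+1)^2k^2R^2/\gamma^2 .
$$

*Suppose $\Theta^+\subseteq R\mathbb B\subset\mathbb R^n$. There are known data with a one-step MPC policy and $T$ polynomial in $n,k,d$, together with a random plant, a random matrix $A\in\mathbb R^{k\times n}$ and an event $\mathcal E$, such that the following hold.*

*(i) On $\mathcal E$, all maps are semialgebraic, Assumption 1 holds, the singular values of $A$ lie in $[1/2,2]$, and $\mathcal C(\theta)=-H(A\theta)$ on $\Theta^+$.*

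*(ii) On $\mathcal E$, $J=0$ if $m=d-4$, and $J=\nabla\mathcal C$ almost everywhere if $m=0$.*

*(iii) Let $j\le k$, and consider any algorithm using fewer than $(m+1)j$ rollouts. With probability at least $4/5$, $\mathcal E$ holds and the output satisfies $|(A\hat\theta)_i|\le\gamma$ for all $i\ge j$.*

*Proof.* **Step 1: registers and policy.** The state is $x=(\tau,\kappa,s,\mu)$. It consists of a clock, a gate, an accumulator and a memory $\mu\in\mathbb R^{n_x-3}$. We take $x_0=0$ and increase the clock by one at each step.

For every $t$ we specify an update $f_t$ of $(\kappa,s,\mu)$ and a known matrix $E_t$ with $u_t=E_t\theta$. Registers that are not mentioned keep their values, and inputs that are not mentioned are zero. With $\beta(\tau)=((1-\tau^2)^+)^2$, the time-invariant maps

$$
\sum_t\beta(\tau-t)f_t\qquad\text{and}\qquad E(x)=\sum_t\beta(\tau-t)E_t
$$

generate the same trajectories. The policy $\pi(x,\theta)=E(x)\theta$ is the MPC law with horizon one, stage cost $\|u-E(x)\theta\|^2$, no terminal cost and no constraints.

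Draw $k$ independent secrets, and let the rows of $A$ be their vectors $a_1,\dots,a_k$. For $m=0$, a secret consists of $a_i$ alone. Independently, draw $\omega\sim U([0,1))$.

Since $\mathbb E\|AA^\top-I\|_F^2=k(k+1)/n$, the singular values of $A$ lie in $[1/2,2]$ with probability at least $0.95$. Let $\mathcal E$ be the intersection of this event with the event that all Gaussian coefficients are bounded by a constant. We choose the constant so that $\mathbb P(\mathcal E)\ge0.9$.

**Step 2: setting the gate.** The plant must decide which inner products it needs before computing any of them. It does so by looking up a rounded copy of $\theta$ in a table. Let $\varrho=\gamma/(8\sqrt n)$, $q(t)=\lfloor t/\varrho+\omega\rfloor$ and $\theta^\circ=\varrho\,(q(\theta_p))_{p\le n}$. Then $\|\theta^\circ-\theta\|\le\gamma/8$. Define

$$
\kappa^\circ=1+\max\{i:\ |\langle a_i,\theta^\circ\rangle|>\gamma/2\},\qquad \max\emptyset=0. \tag{8}
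$$

Rounding is discontinuous, so we treat the jumps separately. Let $\eta_0=(n+1)^{-(m+1)k}/(80n)$. Choose continuous piecewise-affine functions $\tilde q$ and $\phi$ on $[-R,R]$, with deterministic bounds on their slopes, such that:

- $\tilde q(t)=q(t)$ whenever $\operatorname{dist}(t/\varrho+\omega,\mathbb Z)\ge\eta_0$;
- $\phi$ takes values in $[0,1]$, equals $1$ when this distance is at most $\eta_0$, and equals $0$ when it is at least $2\eta_0$.

During the first $n$ steps, the first input runs through $\theta_1,\dots,\theta_n$. With $B=2\lceil R/\varrho\rceil+3$, the plant performs

$$
s\leftarrow Bs+\tilde q(u_1),\qquad \kappa\leftarrow\max\{\kappa,\phi(u_1)\}.
$$

If $\kappa<1$ after these steps, then $s$ is an integer that determines $\theta^\circ$. Let $\mathrm{Tab}:\mathbb R\to[1,k+1]$ be a piecewise-affine interpolation of the finite table sending this integer to $\kappa^\circ$. The next step is

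$$
(\kappa,s)\leftarrow\big(\max\{(k+1)\kappa,\ \mathrm{Tab}(s)\},\ 0\big).
$$

From then on, $\kappa\ge\kappa^\circ$ for every $\theta\in\Theta^+$. Equality holds unless $\phi(\theta_p)>0$ for some $p$, in which case we call $\theta$ *exceptional*. Set $\chi_i=\Pi_{[0,1]}(\kappa-i+1)$.

**Step 3: computing the cost.** The remaining time is divided into $k$ stages. Stage $i$ starts by resetting $s$ to zero. It ends at a known time $t_i$ with $s_{t_i}=\chi_i\langle a_i,\theta\rangle$.

If $m=0$, the stage takes two steps for each $p\le n$. The first is $\mu_1\leftarrow\chi_ia_{i,p}$. The second is $s\leftarrow s+\mu_1u_1$ with $u_1=\theta_p$.

If $m=d-4=(n_x-3)+(n_u-1)$, the stage makes one pass for each $\nu\le S$. A pass begins by copying the first $n_x-3$ entries of $W_\nu\theta$ into $\mu$, one at a time, through $u_1$. Then, for $p=1,\dots,n$, the input consists of $\theta_p$ and the remaining $n_u-1$ entries of $W_\nu\theta$. The entire sketch is now available in $(\mu,u)$. Using the $i$-th secret, the plant performs

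$$
s\leftarrow s+\chi_i\big[c_{\nu,p}\theta_p+\langle r_{\nu,p}-r_{\nu,p-1},W_\nu\theta\rangle\big].
$$

After this step, $s=\chi_i\big[\sum_{\nu'<\nu}O_{\nu',n}(\theta)+O_{\nu,p}(\theta)\big]$. Given the gate, the stage therefore reveals at most one masked evaluation of the $i$-th secret. For either value of $m$, it reveals nothing further if $\chi_i=0$.

Define $C(x,u)=-H(s_{t_1},\dots,s_{t_k})$, and write $y=A\theta$ and $\tilde y=(\chi_iy_i)_i$. On $\mathcal E$, (8) gives $|\tilde y_i|\le|y_i|\le3\gamma/4$ for $i\ge\kappa^\circ$. Moreover, $\chi_i=1$ for $i\le\kappa^\circ$. Property (b) gives $H(\tilde y)=H(y)$, so $\mathcal C(\theta)=-H(A\theta)$ on all of $\Theta^+$.

On $\mathcal E$, all reachable pairs $(x,u)$ lie in a fixed box. Extend $\tilde q$ and $\phi$ by constants, and precompose the plant with the projection onto this box. This changes no trajectory and makes the plant $\Lambda$-Lipschitz for a deterministic $\Lambda$. This proves (i).

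**Step 4: the model.** If $m=d-4$, take $g(x,u)=(\tau+1,0,0,0)$. Then $X_t=0$ in (2). Since $C$ does not depend on $u$, we have $J=0$.

If $m=0$, let $g$ advance the clock and update $s$ as the plant does during the $k$ stages. Let it set $\kappa$ and $\mu$ to zero at all times, and $s$ to zero before the stages. This model involves no secret and is continuously differentiable.

In (2), the sensitivities of $\tau,\kappa,\mu$ then vanish. Because the Jacobians are evaluated at the measured values of $\mu_1$, the sensitivity of $s_{t_i}$ is $\chi_ia_i^\top$. Near both $y$ and $\tilde y$, the function $H$ is the same function of the coordinates $i\le\kappa^\circ$. On these coordinates, $y$ and $\tilde y$ agree and $\chi_i=1$. Hence $J(\theta)=-A^\top\nabla H(y)$ whenever $H$ is continuously differentiable near $y$. This holds for almost every $\theta$, since $H$ is semialgebraic and $A$ is onto. This proves (ii).

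**Step 5: limiting progress.** Fix the random seed of the algorithm, and extend the algorithm measurably to arbitrary answer sequences. Count its output as a final query, and pad so that there are $(m+1)j$ queries. Divide them into $j$ epochs of $m+1$ queries each.

Consider an *ideal run*, in which a query in epoch $e$ is answered with three changes: $\tilde q$ is replaced by $q$, $\phi$ is replaced by $0$, and the maximum in (8) is restricted to $i<e$. The gate is then an integer at most $e$, so the answer involves no secret of index above $e$.

Let $\theta$ be a query of epoch $e$ in the ideal run. We claim that

$$
\mathbb E\langle a_i,\theta\rangle^2\le2(m+1)R^2/n\qquad\text{for all }i\ge e .
$$

If $i>e$, or if $m=0$, then $\theta$ is independent of $a_i$ and the claim is immediate. Otherwise $i=e$, and we condition on $\omega$ and the other secrets. Earlier epochs do not involve the $e$-th secret, and at most $m$ queries of epoch $e$ precede $\theta$. The claim then follows from Lemma 5.

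By Chebyshev's inequality and a union bound, every query of every epoch $e$ satisfies

$$
|\langle a_i,\theta\rangle|\le\gamma/4\qquad\text{for all }i\ge e, \tag{9}
$$

except with probability at most $32(m+1)^2k^2R^2/(n\gamma^2)\le0.05$.

Next, fix the secrets. The ideal run depends on $\omega$ only through the rounded queries. For a given $\theta$, the vector $\theta^\circ$ takes at most $n+1$ values as $\omega$ varies. Thus at most $(n+1)^{(m+1)k}$ different queries can occur over all values of $\omega$. Each is exceptional for a set of $\omega$ of measure at most $4n\eta_0$. The ideal run therefore contains an exceptional query with probability at most $0.05$.

With probability at least $0.8$, the event $\mathcal E$ holds, (9) holds throughout, and no query is exceptional. In that case each query of epoch $e$ satisfies $|\langle a_i,\theta^\circ\rangle|\le\gamma/2$ for all $i\ge e$. Its true and ideal answers therefore coincide. By induction the two runs coincide, and (9) for the final query proves (iii). ∎

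**Proof of Theorem 2.** Let $(L',m)$ be either $(L,0)$ or $(\zeta,d-4)$, whichever gives the larger value of $(m+1)L'^2$. Since $d\ge5$, this value is at least $(L^2+d\zeta^2)/4$. Set

$$
K=\Big\lfloor\Big(\frac{L'}{768\,\epsilon}\Big)^2\Big\rfloor,\qquad M=\Big\lfloor\frac{3\sqrt K\,\Delta}{50\,L'\delta}\Big\rfloor .
$$

The hypothesis on $\epsilon$ implies $\epsilon\le c_2\zeta\le c_2L'$. For small $c_2$, we therefore have $K\asymp(L'/\epsilon)^2$, $M\asymp\Delta/(\delta\epsilon)$ and $2\le M\le K$.

Rescaling the parameter and the cost leaves $K$ and $M$ unchanged, so we may assume $L'=6$ and $\delta=\sqrt K/50$. Then $\epsilon\le1/(128\sqrt K)$ and $2M\le\Delta$.

Take $H$ from Lemma 3, $R_0=512K^{3/2}$, $\Theta=R_0\mathbb B$ and $\theta_0=0$. Apply Proposition 2 with $R=2R_0$ and the smallest admissible $n$. Our family consists of the plants arising on $\mathcal E$. For these plants, $\mathcal C$ is $L'$-Lipschitz and has initial gap at most $2M\le\Delta$. The error of $J$ is zero if $m=0$, and at most $L'=\zeta$ otherwise. Items 1 and 2 follow.

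We claim that no $\theta\in\Theta$ with $|(A\theta)_i|\le\gamma$ for all $i>k-K$ is $(\delta,\epsilon)$-critical. Let $v$ be given by Lemma 3(d) at $y=A\theta$, and choose $v'$ with $Av'=v$ and $\|v'\|\le2$. For almost every $\theta'$ with $\|\theta'-\theta\|<\sqrt K/48$, the gradient $p=-A^\top\nabla H(A\theta')$ satisfies

$$
\langle-p,v'\rangle\ge\frac1{32\sqrt K},\qquad \langle-p,\theta\rangle\le3M+\frac{3\sqrt K}{24}\le4K,
$$

by properties (d) and (c). These conditions on $p$ are closed and convex, and $\delta<\sqrt K/48$. They therefore hold for every $p\in\partial_\delta\mathcal C(\theta)$.

The first condition gives $\|p\|\ge1/(64\sqrt K)>\epsilon$, which settles the case of interior $\theta$. If $\|\theta\|=R_0$, then for every $\lambda\ge0$,

$$
\|p+\lambda\theta\|^2\ge\|p\|^2-8K\lambda+\lambda^2R_0^2\ge\|p\|^2-\Big(\frac{4K}{R_0}\Big)^2\ge\frac3{128^2K}>\epsilon^2 .
$$

This proves the claim.

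Now apply Proposition 2(iii) with $j=k-K+1>k/2$. For any algorithm using at most $(m+1)k/2$ rollouts, with probability at least $4/5$ the plant belongs to the family and the output is not critical. By averaging, the algorithm fails with probability at least $4/5$ on some plant of the family. Finally,

$$
(m+1)k\asymp\frac{(m+1)L'^2\Delta}{\delta\epsilon^3}\ge\frac{(L^2+d\zeta^2)\Delta}{4\,\delta\epsilon^3},
$$

which gives item 3 after decreasing $c_2$. ∎

**Remark 1.** A single masked stage with its gate held open gives the linear cost $\mathcal C(\theta)=\langle a,\theta\rangle$, with $J=0$ and $\|a\|\approx1$. This example has two consequences for $n_x\ge4$.

First, the number of rollouts per gradient in Proposition 1 is optimal up to an additive constant. With $d+1$ rollouts, that estimator recovers $a$ to any prescribed accuracy. With $d-4$ rollouts, Lemma 5 shows that every computed unit vector $v$ has $\mathbb E\langle a,v\rangle^2\le2(d-3)/n$, which vanishes as $n\to\infty$.

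Second, suppose an algorithm uses only cost values and $J$, as the update of Zuliani et al. (2025) does. Orthonormalizing its $N$ queries as in Lemma 5 gives $\mathbb E\langle a,\hat\theta\rangle^2\le(N+1)/n$ for its output $\hat\theta\in\Theta=\mathbb B$. When $\|a\|\ge1/2$, a $(\delta,1/4)$-critical point must satisfy $\langle a,\hat\theta\rangle^2\ge\|a\|^2-1/16\ge3/16$. Such an algorithm therefore needs $\Omega(n_\theta)$ rollouts, whereas Theorem 1 needs $O(d)$ for $\delta=1$.

## 7 Conclusions and Future Work

For deterministic Lipschitz plants with exactly measured trajectories, and in the regime of Theorem 2, the optimal number of rollouts is given by (1). The trajectory removes the dependence on the number of policy parameters. The remaining price of an inexact model is proportional to the number of states and inputs.

These results concern information, and they have clear limits. The estimator may use extremely small perturbations, so Theorem 1 says nothing about noisy measurements. The hard plants are artificial, with large lookup tables and a very large $\Lambda$. The lower bound does not cover experiments that inject inputs or reset the state. Constraints enter only through a penalty, and we make no feasibility claim. We leave open the complexity under measurement noise, for moderate $\Lambda$, and outside the stated range of $\epsilon$.

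## Appendix A. Construction of the Hard Objective

We prove Lemma 3. Split $\{1,\dots,k\}$ into consecutive blocks $B_1,\dots,B_M$ of size $K$, and set $B_0=\emptyset$. Define

$$
z_i=\min\{y_i-\Pi_{[-\gamma,\gamma]}(y_i),\,1\}.
$$

Call an index $i$ *dormant* if $|y_i|\le\gamma$, *saturated* if $y_i\ge1+\gamma$, and *live* otherwise. Almost everywhere, $z_i$ has slope one at live indices and slope zero at the others.

**Weights.** Let $\psi_0=0$, and for $1\le j\le M$ set

$$
\psi_j=\Big(1-\frac4K\sum_{i\in B_j}z_i^+\Big)^+,\qquad \tilde w_j=\min\{\psi_j,1-\psi_{j-1}\},\qquad w=2\,\Pi_{\frac12\mathbb B}(\tilde w).
$$

Then $w\ge0$ and $\|w\|\le1$. The maps $z\mapsto\psi\mapsto\tilde w\mapsto w$ have Lipschitz constants $4/\sqrt K$, $\sqrt2$ and $2$. Hence $w$ is $12/\sqrt K$-Lipschitz in $z$, and therefore also in $y$.

**Backlash terms.** Define $b_j(y)$ by starting from $b=0$ and applying

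$$
b\leftarrow\Pi_{[b-3\gamma,\;b+3\gamma]}(y_i)
$$

for $i\in B_{j-1}\cup B_j$ in decreasing order. The recursion is inspired by the hysteresis operators of Krasnosel'skii and Pokrovskii (1989). Every intermediate value is at most $6K\gamma$ in absolute value.

Outside a null set, each step is either *free*, meaning $|y_i-b|<3\gamma$, or *clipped*, meaning $|y_i-b|>3\gamma$. There are two cases.

- If some step is free, then $\nabla b_j=e_i$, where $i$ is the index of the last free step. Moreover, $|y_i|\le6K\gamma\le1$.
- If every step is clipped, then $\nabla b_j=0$, and at most $K/2$ indices of $B_j$ are dormant. Indeed, $b$ then stays in $3\gamma\mathbb Z$. A clipped step at a dormant index lowers $|b|$ by $3\gamma$, and any other step raises it by at most $3\gamma$. The count follows because $B_j$ is processed first, starting from $b=0$.

**The function.** Set

$$
H(y)=\frac1K\sum_{i=1}^kz_i+\sum_{j=1}^Mw_jb_j .
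$$

This function is semialgebraic and locally Lipschitz. Almost everywhere, $\partial_iw$ vanishes unless $i$ is live, and

$$
\Big|\sum_jb_j\,\partial_iw_j\Big|\le6K\gamma\sqrt M\cdot\frac{12}{\sqrt K}\le\frac1{2K}.
$$

Consequently, almost everywhere,

$$
\nabla H=\lambda+\sum_jw_j\nabla b_j, \tag{10}
$$

where $\lambda_i\in[\frac1{2K},\frac3{2K}]$ at live indices and $\lambda_i=0$ at the others. All terms in (10) are entrywise nonnegative. Each index is used by at most two of the $b_j$, so $\|\nabla H\|\le\frac32\sqrt{M/K}+\sqrt2\le3$.

*Property (a).* Clearly $H(0)=0$, and $H\le M+6K\gamma\sqrt M\le2M$.

*Property (b).* Let $i\in B_j$, and suppose all indices $l\ge i$ are dormant. Setting the coordinates after $i$ to zero changes neither $z$ nor $w$. We have $\psi_l=1$ for $l>j$, so $w_l=0$ for $l\ge j+2$. The terms $b_l$ with $l<j$ involve only indices below $i$. In $b_j$, and in $b_{j+1}$ if it exists, every step down to index $i$ is free. The running value after that step is therefore $y_i$, regardless of the later coordinates.

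*Property (c).* By (10), $\partial_iH$ is nonnegative and vanishes unless $y_i\le1+\gamma$. Hence

$$
\langle\nabla H,y\rangle\le(1+\gamma)\big(\tfrac32M+\sqrt M\big)\le3M .
$$

*Property (d).* We first show that, for almost every $y'$ and every $j$,

$$
\sum_{i\in B_{j-1}\cup B_j}\partial_iH(y')\ge\frac{w_j(y')}8. \tag{11}
$$

This is immediate from (10) if $w_j(y')=0$ or $\nabla b_j(y')\ne0$. In the remaining case, $\psi_j>0$, so fewer than $K/4$ indices of $B_j$ are saturated. Also, at most $K/2$ are dormant. At least $K/4$ are therefore live, and they contribute at least $1/8$. This proves (11).

Now suppose that $B_M$ is entirely dormant at $y$. Then $\psi_0=0$ and $\psi_M=1$, so some $j$ satisfies $\psi_{j-1}\le1/2\le\psi_j$. It follows that $\|w(y)\|=1$. If $\|y'-y\|\le\sqrt K/24$, then $\|w(y')-w(y)\|\le1/2$, and so $\langle w(y),w(y')\rangle\ge1/2$.

Let $\tilde v=\sum_jw_j(y)\mathbf 1_{B_{j-1}\cup B_j}$, which is nonzero and has norm at most $2\sqrt K$. By (11), for almost every such $y'$,

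$$
\langle\nabla H(y'),\tilde v\rangle\ge\tfrac18\langle w(y),w(y')\rangle\ge\tfrac1{16}.
$$

The vector $v=\tilde v/\|\tilde v\|$ has the required property. ∎
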